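# The Computational Power of Utility Learning in the Cognitive Architecture ACT-R and its Limits on Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cognitive architecture ACT-R resolves conflicts between production rules by utilities that it learns from rewards. The abstract operational semantics of Gall and Frühwirth replaces this mechanism by non-deterministic choice. We ask how much computation this step hides. To isolate the mechanism, we study *finite models*, which read their input once from left to right and acquire no new declarative facts. Under the abstract semantics they accept only regular languages. We add utility learning with rational parameters, exact arithmetic, fixed tie-breaking and no noise.

For every rational learning rate $\alpha\in(0,1)$, finite models then accept exactly the recursively enumerable languages, even if only one pair of rules is ever in conflict. Finite models can also store a word in their utilities and recognize a second presentation of it in linear time.

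Our main result is that this memory cannot be read back efficiently. Reporting the $i$-th bit of an $n$-bit word, where $i$ is presented afterwards in unary, takes $n^{\Omega(\log n/\log\log n)}$ rule applications in the worst case. If $1/(1-\alpha)$ is an integer, it takes $2^{n^{\Omega(1)}}$. For every rational learning rate, $2^{O(n)}$ applications suffice.

**Keywords:** computational cognitive modeling, ACT-R, operational semantics, conflict resolution, utility learning, lower bounds

## 1 Introduction

A cognitive model in ACT-R [2] is a set of production rules that operate on a few buffers. Gall and Frühwirth [7] give this system two formal semantics. Their *very abstract semantics* leaves the selection of rules as a parameter. Their *abstract semantics* lets any matching rule fire and is intended for the analysis of models.

ACT-R itself selects the matching rule of highest *utility*, a real number that is learned from rewards. Utilities are therefore a memory that the abstract semantics does not see. It is an unusual memory. A rule cannot inspect a utility, copy it or add it to another one. A utility can only be moved towards a reward, and it shows itself only in the outcome of a conflict.

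In this paper, we ask what a model can compute with this memory, and whether it can find out what it has stored there. Two tasks separate these questions:

$$\mathrm{SAME}=\{w\#w : w\in\{0,1\}^*\},\qquad \mathrm{PROBE}=\{w\#1^i : w\in\{0,1\}^*,\ 1\le i\le |w|,\ w_i=1\}.$$

The first is a recognition task and the second a cued recall task. A two-tape Turing machine decides both in linear time.

All results concern finite models with one-way input, rational parameters, exact arithmetic, fixed tie-breaking and no noise. The contributions are:

1. an instance of the very abstract semantics with utility learning (section 3),
2. a proof that one conflict between two rules gives universal computation (section 4.2),
3. a linear-time model for SAME (section 4.3), and
4. a bound on the information that a model can extract from its utilities, which gives a superpolynomial lower bound for PROBE (section 5).

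The lower bound does not come from a lack of storage, since the model for SAME stores its word without loss. The obstacle is access. A comparison reveals a deep digit of one utility only if another utility has already been steered very close to it. We show that when this happens often, a short piece of the derivation already determines the value.

Section 2 recalls the necessary parts of ACT-R. Related work is discussed in section 6.

## 2 Description of ACT-R

### 2.1 Symbolic Level

We use the syntax of [7]. A *chunk* has a type and finitely many slots, whose values are other chunks. Each of finitely many *buffers* holds one chunk.

The left-hand side of a rule consists of buffer tests ${=}(b,\mathit{type},P)$, where $P$ is a set of slot-value pairs and values may be variables. The rule *matches* if some binding of the variables satisfies all tests. The right-hand side has at most one action per buffer. A *modification* ${=}(b,\mathit{type},P)$ replaces the chunk in $b$ by a copy with the slots in $P$ changed. A *request* ${+}(b,\mathit{type},P)$ asks a module for a new chunk.

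A state $\langle\Delta;\gamma;\upsilon;t\rangle$ of the very abstract semantics consists of a chunk store, the buffer contents, additional information and a time. New chunks are merged into the store. An instance of the semantics specifies how requests are answered, how rules are selected and how long a rule application takes.

### 2.2 Utility Learning

Some rules trigger a reward $R$. Every rule application since the previous reward then receives an *effective reward* $R'$, which is $R$ minus the time since that rule was selected. The utility $U$ of the applied rule is updated by

$$U\leftarrow U+\alpha(R'-U),$$

where $\alpha$ is the *learning rate* [2, 4, 6]. Its default value is $1/5$. Throughout, $\alpha\in(0,1)$ is rational, and we write

$$\lambda:=1-\alpha=p/q\quad\text{in lowest terms.}$$

## 3 Learning Semantics as Instance of the Very Abstract Semantics

We first exclude all other sources of unbounded memory.

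**Definition 1 (finite model).** A *finite model* has finitely many types, rules numbered $1,\dots,r$, and a start state with a finite chunk store $\Delta_0$ and no delayed chunks. Every rule has a rational initial utility, and some rules carry a rational reward. Requests are answered without delay:

- On input $x$, the $k$-th request to the buffer *input* returns a chunk whose only slot holds the $k$-th symbol of $x\,{\dashv}\,{\dashv}\cdots$. The symbols, including the end marker $\dashv$, are chunks of $\Delta_0$.
- Every other request is answered by a fixed function of the request, with slot values in $\Delta_0$.

We assume that fresh chunk identifiers do not occur in rules and that merging preserves types and slot values. The *view* of a state lists the type and the slot values of the chunk in each buffer.

**Lemma 2 (finite symbolic level).** A finite model has finitely many reachable views. The view determines which rules match. Together with the applied rule and the delivered input symbol, if any, it determines the next view.

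*Proof.* Variables are bound only to slot values, so a rule has no access to the identifier of a newly created chunk. By induction, all slot values lie in $\Delta_0$. The other claims follow from the definitions of matching and of the actions. ∎

A model *halts* when no rule matches. It *accepts* if it halts in one of a designated set of views. It *decides* a language if it accepts that language and halts on all inputs. Running time is the number of rule applications.

By lemma 2, a finite model under the abstract semantics is a non-deterministic finite automaton with silent moves. It therefore accepts a regular language.

**Definition 3 (learning semantics).** Every rule application takes a fixed rational time $\delta>0$. The additional information logs the applications and thereby determines the utilities $U_1,\dots,U_r$.

- **Selection.** The matching rule of greatest utility is applied. Ties go to the rule with the lowest number.
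- **Learning.** Suppose a rule with reward $R$ is applied. Let $j_m,\dots,j_1$ be the rules of the *pending* applications, i.e. those since the previous reward or the start, where $j_1$ is the current one. For $k=m,\dots,1$ in this order, set
$$U_{j_k}\leftarrow\lambda U_{j_k}+\alpha(R-k\delta).$$

Since there are no delays, the *no rule* transition of [7] is not needed. From now on, models run under the learning semantics.

Two rules are *in conflict* if both match in some reachable state. Without conflicts, the learning semantics and the abstract semantics apply the same rules, so the accepted language is regular.

## 4 Computing with Utilities

### 4.1 Contest Programs

We describe models in a small intermediate language.

**Definition 4 (contest program).** A *contest program* has a finite control and registers $x_1,\dots,x_k$ with rational initial values. It can accept, reject, read an input symbol and branch on it, or hold a *contest*.

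A contest is given by a non-empty set $J$ of registers and a target $e\in\{0,1\}$. The greatest register in $J$ wins, with ties going to the lowest index. The winner is updated by $x_j\leftarrow\lambda x_j+\alpha e$, and the control branches on $j$.

To *fire* a register is to hold a contest in which it is the only participant. The target is $0$ unless stated otherwise.

**Lemma 5 (translation of contest programs).** Every contest program can be translated effectively to a finite model that uses at most three rule applications per instruction. Only $k$ of its rules can be in conflict.

*Proof.* The goal chunk has type $g$ and slots $\mathit{pc},\mathit{won},\mathit{en}_1,\dots,\mathit{en}_k$. Initially all $\mathit{en}_j$ are *off*. Register $x_j$ is the utility of rule number $j$:

$${=}(\mathit{goal},g,\{(\mathit{en}_j,\mathit{on})\})\Rightarrow{=}(\mathit{goal},g,\{(\mathit{en}_1,\mathit{off}),\dots,(\mathit{en}_k,\mathit{off}),(\mathit{won},j)\}).$$

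For a contest at label $\ell$ with successors $\ell_j$, take a new label $\ell'$ and add the rule

$${=}(\mathit{goal},g,\{(\mathit{pc},\ell)\})\Rightarrow{=}(\mathit{goal},g,\{(\mathit{pc},\ell'),(\mathit{won},\mathit{none})\}\cup\{(\mathit{en}_j,\mathit{on}):j\in J\}).$$

For each $j\in J$, add the following rule with reward $e+2\delta$:

$${=}(\mathit{goal},g,\{(\mathit{pc},\ell'),(\mathit{won},j)\})\Rightarrow{=}(\mathit{goal},g,\{(\mathit{pc},\ell_j)\}).$$

At label $\ell$, only the opening rule matches. Then exactly the rules $j\in J$ match, and afterwards only the rewarding rule of the winner. The winner receives the effective reward $e$, and no other register has a pending application.

A read is translated to one rule that issues the request and one rule per symbol that branches. No rule matches at an accepting or rejecting label. The utilities of the auxiliary rules do not matter, since these rules never have a competitor. ∎

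### 4.2 Universality of a Single Conflict

We use two registers $x,y\in[0,1]$. Let $\theta:=(1+\lambda)/2$, so that $\lambda<\theta<1$. The registers *represent* the pair of integers $(N,b)$, with $N\ge1$ and $b\ge0$, if

$$x=\theta\lambda^{N-1}\quad\text{and}\quad y=v\lambda^b\ \text{ for some } v\in(\theta,1].$$

In that case $y>x$ if $b<N$, and $y<x$ otherwise. With target $0$, a win of $x$ increments $N$ and a win of $y$ increments $b$.

Fix $h$ with $\lambda^h<1-\theta$. Firing $y$ with target $1$ for $h$ times moves it into $(\theta,1]$ and so resets $b$ to $0$.

**Lemma 6 (multiplication).** For all integers $c>d\ge1$ there is a contest program on $x,y$ that replaces $N$ by $cN/d$ whenever $d$ divides $N$. No tie occurs.

*Proof.* The program is as follows.

1. Reset $b$, and fire $y$ for $d$ times.
2. Hold a contest between $x$ and $y$.
3. If $y$ won, fire $y$ for $c-1$ times and $x$ for $c-d$ times, and return to step 2.
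4. If $x$ won, fire $x$ for $c-d-1$ times and stop.

Let $N_0$ be the initial value of $N$. After step 1, $N-b=N_0-d$. A round won by $y$ adds $c$ to $b$ and $c-d$ to $N$, so it lowers $N-b$ by $d$. Hence $y$ wins exactly $N_0/d-1$ rounds. The last round also adds $c-d$ to $N$. The final value is $N_0+(c-d)N_0/d=cN_0/d$. ∎

**Example 7 (multiplication).** For $\alpha=1/5$ we have $\theta=0.9$ and can take $h=11$. To multiply $N=4$ by $5/2$, step 1 produces the pair $(4,2)$. The first round is won by $y$ and ends in $(7,7)$. The second is won by $x$ and ends in $(10,7)$.

**Theorem 8 (universality).** For every rational $\alpha\in(0,1)$, finite models accept exactly the recursively enumerable languages. Each such language is accepted by a model in which only one pair of rules is in conflict and no tie occurs. Halting is undecidable for these models.

*Proof.* Derivations are computable, so accepted languages are recursively enumerable.

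Conversely, every recursively enumerable language is accepted by a deterministic two-counter machine with one-way input and an end marker, and this machine can be constructed effectively [9, 14]. Represent the counter values $c_1,c_2$ by $N=2^{c_1}3^{c_2}5^{m}$ with arbitrary $m$. Start with $x=\theta$ and $y=1$, so that $N=1$.

Increments multiply $N$ by $2$ or $3$. Decrements of positive counters multiply it by $5/2$ or $5/3$. Lemma 6 provides all four operations. Since $N$ changes only by increments that the control observes, the control can maintain $N\bmod 6$. This decides both zero tests. Lemma 5 with $k=2$ gives the model, which halts exactly when the counter machine does. ∎

### 4.3 Recognition and Recall

**Theorem 9 (upper bounds).** For every rational $\alpha\in(0,1)$, some finite model decides SAME in linear time, and some finite model decides PROBE in time $2^{O(n)}$ on inputs of length $n$.

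*Proof.* For SAME, choose $h$ with $\mu:=\lambda^h<1/2$. To write a bit $e$ to a register, fire it $h$ times with target $e$. This applies the map $u\mapsto\mu u+(1-\mu)e$. The two maps send $[0,1]$ injectively to disjoint intervals that avoid $1/2$. Hence, starting from $1/2$, different words produce different values.

Use three registers with initial value $1/2$. On input $w\#w'$, write $w$ to $x_1$ and $x_3$, and write $w'$ to $x_2$. Hold a contest between $x_1$ and $x_2$, and reject unless $x_1$ wins. If it wins, $x_2$ is unchanged. Then hold a contest between $x_2$ and $x_3$, and accept exactly if $x_2$ wins. The program accepts exactly if the stored values satisfy $x_1\ge x_2\ge x_3=x_1$. The control checks the format of the input.

For PROBE, represent each of several counters as $N-b$ in its own pair of registers, starting from $(1,1)$. Firing $x$ increments the counter. In a contest between $x$ and $y$, a win of $y$ shows that the counter was positive and decrements it. A win of $x$ shows that it was zero, and firing $y$ restores this value.

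Counter operations thus take constant time. The program builds $\sum_k w_k2^{k-1}$ in a counter, halves it $i-1$ times and tests its parity. ∎

## 5 Limits of Recall

We now count the ways in which a model can behave while its input symbol does not change. In this section, logarithms are binary. Constants may depend on the model or machine and on $\alpha$.

We say that an object *costs $b$ bits* given some data if each value of the data leaves at most $2^b$ candidates for it. Costs of successive descriptions add up.

### 5.1 Comparison Machines

The following machines are more liberal than contest programs, because they compare registers without changing them.

**Definition 10 (comparison machine).** A *comparison machine* has $r$ real registers and finitely many control states. Each state is one of:

- a final state;
- an update $x_i\leftarrow\lambda x_i+e$ with $e\in\mathbb Z$, which has one successor;
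- a comparison of two different registers $x_i,x_j$, which has one successor for each of the three signs of $x_i-x_j$.

A *run* of length $t$ starts in any control state with any vector $\xi\in\mathbb R^r$ and makes $t$ steps. Its *path* is its sequence of control states and comparison outcomes. A *window* $[s,s']$ is the part between times $s$ and $s'$, which is again a run.

Suppose register $i$ has been updated $a_i(s)$ times before time $s$, with constants $e_1,e_2,\dots$. Then

$$x_i(s)=\lambda^{a_i(s)}\bigl(\xi_i+o_i(s)\bigr),\qquad o_i(s):=\sum_{k=1}^{a_i(s)}e_k\lambda^{-k}\in p^{-a_i(s)}\mathbb Z.\tag{1}$$

We call $o_i(s)$ the *offset*. A comparison at time $s$ tests the sign of $\ell_s(\xi)=x_i(s)-x_j(s)$. Here $\ell_s$ is an affine function that is determined by the path up to time $s$.

**Definition 11 (tame run).** Let $L\ge4$ be an integer. A run is *$L$-tame* if its length is at most $L$, all register values lie in $[-L,L]$, and every comparison satisfies $\ell_s(\xi)=0$ or $|\ell_s(\xi)|\ge2^{-L}$.

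Windows of $L$-tame runs are $L$-tame.

**Lemma 12 (tame representatives).** A run of length $O(t)$ with initial values of size $O(t)$ has the same path as an $L$-tame run, for some $L=O(t)$.

*Proof.* Take a box with integer bounds of size $O(t)$ that contains the initial vector. The vectors in the box that produce the given path form a non-empty convex set. By (1), it is defined by linear equations and inequalities with integer coefficients of size $2^{O(t)}$.

Its closure is a polytope, say of dimension $d\le r$. By Cramer's rule, the vertices have denominators of size $2^{O(t)}$. The barycenter of $d+1$ affinely independent vertices lies in the relative interior, so it produces the path. Its denominators also have size $2^{O(t)}$. Hence every non-zero value $\ell_s$ at this point has absolute value at least $2^{-O(t)}$.

Finally, updates map $[-L,L]$ to itself as soon as $L\ge\max|e|/(1-\lambda)$. ∎

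### 5.2 Estimates

Two comparisons of a run belong to the same *class* if their affine functions are proportional. For a comparison at time $s$ that involves register $i$, let

$$d_i(s):=\lambda^{-a_i(s)}|\ell_s(\xi)|.$$

This is the distance from $\xi$ to the hyperplane $\ell_s=0$ along the $i$-th axis. It depends only on the class.

**Definition 13 (estimate).** A real number $v$ is an *$E$-estimate* for register $i$ in a run if at most $E$ classes of comparisons involving $i$ have $d_i<3|v-\xi_i|$.

Estimates pass to windows. If $v$ is an $E$-estimate, then $\lambda^{a_i(s)}(v+o_i(s))$ is one in every window that starts at $s$. Indeed, the change of variables preserves proportionality, and it multiplies both the error and the distances by $\lambda^{a_i(s)}$.

**Lemma 14 (decoding).** Let $E\ge1$. Given an $E$-estimate for each register, the path of an $L$-tame run costs $O(E\log L)$ bits.

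*Proof.* Let $v$ be the vector of estimates. Call a class *exceptional* if $d_i<3|v_i-\xi_i|$ for one of its two registers. There are at most $rE$ such classes. Every other comparison, say of $i$ and $j$ at time $s$, satisfies

$$|\ell_s(v)-\ell_s(\xi)|\le\lambda^{a_i(s)}|v_i-\xi_i|+\lambda^{a_j(s)}|v_j-\xi_j|\le\tfrac23|\ell_s(\xi)|.$$

So $\ell_s(v)$ has the correct sign, also when $\ell_s(\xi)=0$.

Record the first control state, the length, and the time and outcome of the first comparison in each exceptional class. The path can now be rebuilt step by step. At a comparison, the path so far determines $\ell_s$. If it is proportional to the function at a recorded time $\le s$, the recorded outcome gives its sign. Otherwise we use $\ell_s(v)$. ∎

The next lemma is the central step. It obtains an estimate for a whole run from the path of one short window. Put

$$K:=\frac{1+\lambda}{1-\lambda},\qquad\kappa:=\frac1{8K}.$$

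**Lemma 15 (short window).** Let $T\ge2$ be an integer and $E:=r(T+1)$. Consider an $L$-tame run of length at most $t$ that updates register $i$ at most $a$ times. Let $u$ satisfy $|u-\xi_i|\le\kappa p^{-a}$.

Then there is a window $[s,s']$ of length at most $t/T$ with the following property. Given $i$, $a$, $u$ and the path of the window, the offset $o_i(s)$ and an $E$-estimate for $i$ in the whole run cost $O(\log L)$ bits. The constant does not depend on $T$.

*Proof.* Write $g:=p^{-a}$. If $u$ is an $E$-estimate, take the window $[0,0]$.

Otherwise more than $E$ classes have $d_i<3\kappa g$. Choose $E$ classes with the smallest values of $d_i$, and let $\eta<3\kappa g$ be the largest of these values. Every number within $\eta/3$ of $\xi_i$ is an $E$-estimate.

*Choice of the window.* At least $T+1$ of the chosen classes compare $i$ with the same register $j$. Pick one comparison from each. Two of them occur at times $s<s'$ with $s'-s\le t/T$.

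Let $X:=x_i(s)$, $Y:=x_j(s)$ and $\Lambda:=\lambda^{a_i(s)}$. Applying (1) to the window gives

$$x_i(s')=\lambda^{m}(X+o),\qquad x_j(s')=\lambda^{m'}(Y+o'),$$

where $m,m',o,o'$ are determined by its path. With $\rho:=\lambda^{m'-m}$, the bounds $d_i(s)\le\eta$ and $d_i(s')\le\eta$ read

$$|X-Y|\le\Lambda\eta,\qquad|X+o-\rho(Y+o')|\le\Lambda\eta.\tag{2}$$

*The window nearly determines $X$.* Suppose $\rho=1$. Then $m'=m\le a$, so $o-o'\in g\mathbb Z$. By (2), $|o-o'|\le2\eta<g$, hence $o=o'$. The two comparisons are then in the same class, contrary to their choice.

So $\rho\le\lambda$ or $\rho\ge1/\lambda$, and in both cases $(1+\rho)/|1-\rho|\le K$. Eliminating $Y$ from (2) gives

$$|X-z|\le K\Lambda\eta\qquad\text{for}\qquad z:=\frac{\rho o'-o}{1-\rho}.$$

The number $z$ depends only on the path of the window.

*Back to time 0.* We record $a_i(s)\le L$, which determines $\Lambda$. Since $X/\Lambda=\xi_i+o_i(s)$,

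$$|z/\Lambda-u-o_i(s)|\le K\eta+\kappa g<(3K+1)\kappa g<g/2.$$

Therefore $o_i(s)$ is the point of $g\mathbb Z$ nearest to $z/\Lambda-u$. This determines $v_0:=z/\Lambda-o_i(s)$, and $|v_0-\xi_i|\le K\eta$.

If $\eta=0$, then $v_0=\xi_i$ and we are done. Otherwise tameness gives $2^{-L}\le\eta<1$. Record the integer $h\le L$ with $2^{-h}\le\eta<2^{1-h}$. For some integer $k$ with $|k|\le6K+1$, the number $v_0+k2^{-h}/3$ is within $\eta/3$ of $\xi_i$. Recording $k$ completes the description. ∎

### 5.3 Counting Paths

For fixed $L$ and real $t\ge0$, let $B(t)$ be the logarithm of the number of paths of $L$-tame runs of length at most $t$. For $t<1$ we have $B(t)=O(1)$.

**Lemma 16 (number of paths).** $B(L)\le2^{O(\sqrt{\log L\,\log\log L})}$.

*Proof.* Let $\varepsilon:=\log(1/\lambda)/\log q$. We cut a run of length at most $t\le L$ into *phases*. Suppose register $i$ has been updated $A_i$ times when a phase begins. The phase continues as long as each register $i$ receives at most $\varepsilon A_i$ further updates. The next phase begins after the update that exceeds one of these limits.

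That update raises the count of some register above $1+\varepsilon$ times its count at the beginning of the phase. Counts are integers bounded by $L$, so there are $O(\log L)$ phases.

To describe the path, first record each $\xi_i$ to within $\kappa$. This costs $O(\log L)$ bits. Then describe the phases in order. At the beginning of a phase, the earlier path and (1) determine the current value of register $i$ to within $\kappa\lambda^{A_i}$. For $a:=\lfloor\varepsilon A_i\rfloor$ we have

$$\lambda^{A_i}=q^{-\varepsilon A_i}\le p^{-a}.$$

So lemma 15 applies to the phase and to each register. The paths of the $r$ windows cost $rB(t/T)$ bits. By lemmas 15 and 14, the path of the phase then costs $O(T\log L)$ further bits. The update between two phases is determined by the control state. Hence, for a constant $C\ge1$ and every integer $T\ge2$,

$$B(t)\le C\log L\cdot\bigl(B(t/T)+T\log L\bigr).$$

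Take $T:=\lceil2^{\sqrt{\log L\log\log L}}\rceil$. Starting from $t=L$, the argument drops below $1$ after $k\le1+\sqrt{\log L/\log\log L}$ iterations. This gives $B(L)\le(C\log L)^k\cdot O(T\log L)$, which is the claimed bound. ∎

If $p=1$, all offsets are integers, and a later offset nearly determines the earlier ones. This allows a recursion on one window instead of many.

**Lemma 17 (number of paths, integer case).** If $1/\lambda$ is an integer, then $B(L)=O(\log^{r+1}L)$.

*Proof.* Take $T=2$ and $E=3r$. Since $p=1$, lemma 15 applies to a whole run once the initial values are recorded to within $\kappa$. Let $\bar e$ be the largest $|e|$ in the machine, and put $W:=(L+1)(4\bar e+1)$.

Let $S$ be a set of registers and $V$ a finite set of reals. Call a run *$(S,V)$-guided* if each $i\in S$ has an $E$-estimate $v_i$ such that

$$\lambda^{a_i(s)}(v_i+o_i(s))\in V\quad\text{at all times } s.$$

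Windows of guided runs are guided, because estimates pass to windows.

Let $B_k(t)$ be the cost of the path of an $(S,V)$-guided $L$-tame run of length at most $t$, given $S$ and $V$ with $|S|=r-k$ and $|V|\le W|S|$. Then $B_r=B$. For $k=0$, all estimates lie in $V$, so lemma 14 gives $B_0(t)=O(\log L)$.

Let $k\ge1$. For every $j\notin S$, lemma 15 provides a window $[s_j,s_j']$. Choose $i\notin S$ with $s_i'$ maximal. Record $i$, all window boundaries, and the initial values to within $\kappa$, at a cost of $O(\log L)$ bits. Then proceed in three steps.

1. Describe the path of $[s_i,s_i']$ with $B_k(t/2)$ bits. With $O(\log L)$ more bits, we obtain $o_i(s_i)$ and an $E$-estimate $v_i$.

2. For $s\le s_i$ and $a=a_i(s)$, equation (1) gives $o_i(s)\equiv o_i(s_i)\pmod{q^a}$ and $|o_i(s)|\le2\bar eq^a$. So $\lambda^a(v_i+o_i(s))$ lies in the known set
$$V':=\{\,q^{-a}(v_i+o) : 0\le a\le L,\ o\equiv o_i(s_i)\ (\mathrm{mod}\ q^a),\ |o|\le2\bar eq^a\,\}.$$
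This set has at most $W$ elements. The window $[0,s_i]$ is $(S\cup\{i\},V\cup V')$-guided, so its path costs $B_{k-1}(t)$ bits.

3. The path is now known up to time $s_i'$. By the choice of $i$, it contains the windows of all $j\notin S$, so their estimates cost $O(\log L)$ bits. The estimates for $S$ lie in $V$ and also cost $O(\log L)$ bits. Lemma 14 gives the whole path.

Altogether,

$$B_k(t)\le B_k(t/2)+B_{k-1}(t)+O(\log L).$$

Iterating $O(\log L)$ times and using induction on $k$ gives $B_k(L)=O(\log^{k+1}L)$. ∎

### 5.4 Consequences for ACT-R Models

Call a segment of a derivation *quiet* if all input requests in it return the same symbol.

**Theorem 18 (information bound).** Fix a finite model with $r$ rules and a rational $\alpha\in(0,1)$. Consider, over all inputs, the quiet segments that lie within the first $t$ rule applications. They show at most $2^{f(t)}$ different sequences of rules, where

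$$f(t)=2^{O(\sqrt{\log t\,\log\log t})}=t^{o(1)}.$$

If $1/(1-\alpha)$ is an integer, one can take $f(t)=O(\log^{r+1}t)$.

*Proof.* Fix the input symbol, and let $\nu$ be the number of views. Between rewards, the utilities are constant. By lemma 2, the view and the order of the utilities therefore determine all applications up to and including the next reward. If no reward occurs within $\nu$ applications, the model has halted or a view has repeated. In that case no reward occurs as long as the symbol stays the same.

We build a comparison machine with one register per rule that follows the model from one reward to the next. It keeps the view in its control and determines the order of the registers by comparisons. If no further reward follows, it stops. Otherwise it performs the at most $\nu$ updates of definition 3 and continues with the new view. Only finitely many rational constants $\alpha(R-k\delta)$ occur. Scaling all registers by their common denominator makes them integers.

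Every utility of the model is a convex combination of its initial value and effective rewards. So within the first $t$ applications, all utilities have size $O(t)$.

A quiet segment is determined by its symbol, its length, the view and the order of the utilities at its start, and a path of length $O(t)$ that the machine takes after the first reward. If the segment has no reward, no path is needed. Lemmas 12, 16 and 17 bound the number of these paths. ∎

Different cues might still extract different information from the same state. The last proof controls all cues together, using that the utilities lie in a space of fixed dimension.

**Theorem 19 (lower bound for recall).** Let $\alpha\in(0,1)$ be rational. Suppose a finite model with $r$ rules decides PROBE. Let $t(n)$ be its worst-case running time on the inputs $w\#1^i$ with $|w|=n$ and $1\le i\le n$. Then

$$t(n)\ge n^{\Omega(\log n/\log\log n)}.$$

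If $1/(1-\alpha)$ is an integer, then $t(n)\ge2^{\Omega(n^{1/(r+1)})}$.

*Proof.* Write $t=t(n)$, and consider the $2^n-2$ words $w$ that contain both bits. For these words the answer depends on $i$, so the model must read past $\#$. Let $\sigma_w$ be the state just after $\#$ is delivered.

The *profile* of $\sigma_w$ consists of its view, the order of its utilities, and the number $m_j\le t$ of pending applications of each rule $j$. There are $t^{O(1)}$ profiles. Let $\xi(w)\in\mathbb R^r$ be the vector of utilities that would result if a reward $0$ were given to the pending applications in $\sigma_w$.

Suppose the next actual reward is $R$ and comes $\tau$ applications later. Compared with the hypothetical reward, the effective reward of each application pending in $\sigma_w$ is shifted by $R-\tau\delta$. Their updates therefore bring the utility of rule $j$ to

$$\xi_j(w)+(1-\lambda^{m_j})(R-\tau\delta).$$

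Now fix a profile. Until the first reward after $\sigma_w$, the profile gives the order of the utilities. From then on, every utility is an affine function of $\xi(w)$, and this function is determined by the sequence of rules applied since $\sigma_w$.

For every cue $i$, the derivation after $\sigma_w$ consists of at most two quiet segments, one for the symbol $1$ and one for $\dashv$. By theorem 18, at most $2^{2f(t)}$ rule sequences occur over all $w$ and $i$. Collect the differences of two utilities along these sequences, from the first reward on. They form at most

$$H:=r^2\,t\,2^{2f(t)}$$

affine functions on $\mathbb R^r$. By the standard bound on the faces of a hyperplane arrangement, these functions take $O(H^r)$ different sign vectors.

Suppose $w$ and $w'$ have the same profile and the same sign vector. By induction on the number of applications, the model applies the same rules from $\sigma_w$ and from $\sigma_{w'}$ for every cue $i$. It therefore gives the same answers, so $w=w'$. Hence

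$$2^n-2\le t^{O(1)}\cdot O(H^r),\qquad\text{that is,}\qquad n=O(f(t)+\log t).$$

In general this gives $\log n=O(\sqrt{\log t\log\log t})$, and so $\log t=\Omega(\log^2n/\log\log n)$. In the integer case it gives $n=O(\log^{r+1}t)$. ∎

In particular, finite models with one-way input cannot simulate all Turing machines with polynomial slowdown.

## 6 Related Work

### 6.1 Formal Semantics of ACT-R

The syntax, the states and the two levels of semantics are due to Gall and Frühwirth [7], who build on Albrecht and Westphal [1]. They name utilities as sub-symbolic values that a rule application may change, but do not study the resulting computational power. In [6] they implement several conflict resolution mechanisms, including utility learning, in Constraint Handling Rules.

The closest results on analysis are their confluence test for terminating models in the abstract semantics [8] and the translation of symbolic timed models to timed automata by Langenfeld, Westphal and Podelski [12]. Theorem 8 limits how far such methods can be extended. Under the learning semantics, no effective translation to a formalism with decidable reachability can preserve reachability exactly, even for models with one pair of conflicting rules. We know of no earlier universality result or time lower bound for utility learning in ACT-R.

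### 6.2 Other Work

The encoding of counters by prime exponents is Minsky's [14], and programming by multiplication with fractions goes back to Conway [5]. Lemma 6 carries out such multiplications with two utilities, although every comparison alters its winner.

Fischer, Meyer and Rosenberg [15] prove exponential time bounds for counter machines by counting configurations. That argument also applies to SAME, so by theorem 9 it cannot work for utilities.

A utility is a discounted sum of rewards. Boker and Hefetz [3] prove undecidability results for comparing non-deterministic discounted-sum automata with several discount factors. Our models are deterministic and have one factor, but their comparisons feed back into the control.

Paths of comparison machines are itineraries of piecewise affine maps. Kruglikov and Rypdal show that non-expanding conformal maps of this kind have zero entropy [10], while general piecewise affine contractions can have positive entropy [11]. Lima and Ugalde [13] bound the number of itineraries of synchronously updated networks with fixed thresholds. In our setting, registers contract at different, state-dependent speeds and are compared with each other. Moreover, zero entropy bounds the information in $t$ steps only by $o(t)$, whereas a superpolynomial lower bound needs $t^{o(1)}$.

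## 7 Conclusion

We have added utility learning to the operational semantics of ACT-R and studied it on finite models. One pair of conflicting rules raises their power from the regular to the recursively enumerable languages. Utilities also store long words without loss and support recognition in linear time. Recalling a single cued bit, however, takes superpolynomial time for every rational learning rate. ACT-R treats procedural knowledge as implicit, and theorem 19 shows that within the learning semantics no choice of rules makes the utilities efficiently reportable.

The bounds for recall are not tight. If $1/(1-\alpha)$ is an integer, the time needed lies between $2^{n^{\Omega(1)}}$ and $2^{O(n)}$. For the default rate $\alpha=1/5$, the lower bound is only quasi-polynomial, and we do not know whether a subexponential model exists. The constructions also depend on exact arithmetic and on the absence of noise. The computational power of utility learning with noisy selection is not addressed here.
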